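# Multitasking Bandits against the Best Action Set: Horizon-Free Regret with Budget $O(N^{3/2}\log K)$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multitasking bandit* problem an agent takes up to $B$ of $K$ actions per round, sees their rewards and keeps the largest. We study its regret against the best fixed set of $N$ actions, with an oblivious adversary and no approximation factor. Existing methods either have regret exponential in $N$ or need a budget that grows with the horizon $T$.

We show that a budget of order $N^{3/2}\log K$ gives expected regret $O(NK\log K/B)$ at every horizon. A budget of order $\sqrt{NK}\log K\log(2N)$ gives the same. This regret is optimal up to the factor $\log K$ when $B\le K/32$ and $T\ge NK/B$. The algorithm stacks learners based on approximate inclusion–exclusion, so that fast, crude learners cancel the exponentially large regret of slow, accurate ones.

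We also treat equal budgets $B=N=\lfloor\nu K\rfloor$, for fixed $\nu\in(0,1)$ and horizons $T\ge K$ polynomial in $K$. Regret $\mathrm{poly}(K)\,T^{1-c(\nu)}$ is achievable for some $c(\nu)>0$, and for $\nu>1/2$ the minimax regret is $K^{1/3+o(1)}T^{2/3}$. Our algorithms take time exponential in $N$. The smallest budget that allows polynomial horizon-free regret remains open.

# Chapter 1. Introduction

Suppose a stream of tasks must be handled using a large library of methods. Only a few methods can be run on each task, and only the best result counts. Different methods suit different tasks, so the natural target is the best small *portfolio* in hindsight. This is the multitasking bandit problem of Falck [Fal22], with performance measured by the $N$-regret.

There are two standard approaches. One treats each $N$-set as a single action. It eventually matches the best portfolio, but needs about $\binom KN$ rounds to do so. The other builds the portfolio greedily. It learns quickly, but with budget $B$ it is only guaranteed a fraction $1-e^{-B/N}$ of the optimum, so matching the optimum takes $B\approx N\log T$.

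We ask how large a *fixed* budget makes the regret both small and independent of the horizon, and what is possible with no extra budget at all.

## 1.1 Contributions and structure

All results are for partial feedback and an oblivious adversary, with no limit on computation.

- We give an algorithm with expected $N$-regret $O(NK\log K/B)$ at every horizon, provided
$$B\ge C\min\big\{N^{3/2}\log K,\ \sqrt{NK}\log K\log(2N)\big\}$$
for an absolute constant $C$. The ratio $B/N$ required is therefore at most $K^{1/4}$, up to logarithms (Chapter 3).
- We show that when $B=N$ is a constant fraction of $K$, the full optimum can be approached within polynomially many rounds. If the fraction exceeds one half, the regret is at most $7K^{1/3}T^{2/3}$ for $K\le T\le e^{\Omega(K)}$ (Chapter 4).
- We prove lower bounds. The first regret bound is tight up to $\log K$ for $B\le K/32$ and $T\ge NK/B$. The second is tight up to $K^{o(1)}$ at polynomial horizons, for each fixed fraction in $(1/2,1)$. Also, regret at most $K^c$ at every horizon requires $B\ge N\log_2(K/B)-c\log_2K-3$ (Chapter 5).

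Chapter 2 gives the definitions and two tools, and Chapter 6 lists what remains open.

## 1.2 Related work

The online greedy algorithm is due to Streeter and Golovin [SG08]. Falck [Fal22] shows that with $B=\Omega(N\log T)$ it has $N$-regret $O(\sqrt{BTK\log K})$ under partial feedback. Under full feedback, [Fal22; FO22] obtain regret $O(N\log T\log K)$ with a budget of order $N\log^2T$. Pasteris et al. [Pas+24] bound the approximation regret for maximum rewards when only the maximum is observed.

The case $N=1$ is well understood. Bhaskara et al. [Bha+23] show that two actions give horizon-free regret under full feedback. Guan [Gua26] proves that the minimax 1-regret under partial feedback is $\Theta\big(\frac{K-B}{K}\min\{T,K/B\}\big)$ for $2\le B<K$. Applied to $N$-sets as single actions, this gives horizon-free $N$-regret $O\big(\binom KN\big)$ with budget $2N$.

For $B=N$, Simchowitz, Jamieson and Recht [SJR16] construct dependent rewards for which identifying the best set requires examining essentially all $\binom KN$ sets. Exponential lower bounds for other non-linear rewards appear in [HWC21; TJJ24]. For *independent* stochastic rewards, polynomial regret is known [Che+16]. We assume no independence.

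## 1.3 Attribution

Several ingredients come from earlier work:

- passing marginal rewards down a chain of learners [SG08; Fal22];
- paying for variance with a second draw [Bha+23], using estimates centred at the first draw [Gua26];
- approximate inclusion–exclusion [LN90; KLS96], with the degree bound of [Buh+99] and a product construction in the style of [She18];
- the lossy population recovery estimator [MS13; PSW17], which is Lemma 4.1;
- parity instances [SJR16].

We reprove what we need. The main new step is the multi-scale stack of Chapter 3.

## 1.4 Notation

We write $K=|\mathscr A|\ge2$, $\Lambda=\ln(2K)$ and $[n]=\{1,\dots,n\}$. For $g:\mathscr A\to[0,1]$ and $S\subseteq\mathscr A$, we put $g(S)=\max_{a\in S}g(a)$, with $g(\varnothing)=0$. An *$n$-set* is a subset of $\mathscr A$ of size $n$.

# Chapter 2. Background

**Definition 2.1** (Multitasking bandits, partial feedback). *An adversary fixes $r_1,\dots,r_T:\mathscr A\to[0,1]$ in advance. In round $t$ the algorithm picks a set $S_t$ of at most $B\le K$ actions, earns $r_t(S_t)$, and observes $r_t(a)$ for each $a\in S_t$. Its $N$-regret is*
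$$\mathscr R_N=\sum_{t=1}^Tr_t(S^\star)-\sum_{t=1}^Tr_t(S_t),$$
*where $S^\star$ is an $N$-set maximizing the first sum. We write $V_T$ for the minimax value of $\mathbb E[\mathscr R_N]$.*

Our learners all use exponential weights. Given score vectors $y_1,y_2,\dots\in\mathbb R^n$ and a rate $\eta$, this method plays $p_t(i)\propto\exp\big(\eta\sum_{s<t}y_s(i)\big)$. The following standard bound comes from $e^z\le1+z+z^2$ for $z\le1$.

**Proposition 2.2.** *If $\eta y_t(i)\le1$ for all $t$ and $i$, then for every $i$,*
$$\sum_ty_t(i)\le\sum_t\langle p_t,y_t\rangle+\frac{\ln n}{\eta}+\eta\sum_t\langle p_t,y_t^2\rangle .$$

This holds for every score sequence, so the scores may depend on the past.

The second tool approximates the indicator of $k\ge1$ by a polynomial of low degree.

**Lemma 2.3.** *Let $1\le\ell\le\kappa$ be integers. There are $d\le\min\{\kappa,5\sqrt{\kappa\ell}\}$ and coefficients with $|c_i|\le2^i$ such that $P(k)=\sum_{i=1}^dc_i\binom ki$ satisfies $|P(k)-1|\le e^{-\ell}$ for all $k\in[\kappa]$.*

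*Proof.* See Appendix A. □

# Chapter 3. Extra Budget: Stacking Learners

Throughout this chapter $B\ge8N$ and $m=\lfloor B/4\rfloor$, so $m\ge2N$.

## 3.1 Layers and deficits

The algorithm is an ordered list of *layers*. In round $t$, layer $j$ draws a set $A_t^j$, and the algorithm draws a uniformly random $m$-set $Q_t$ for exploration. These draws are independent given the past. The algorithm plays their union.

Let $U_t^j=A_t^1\cup\dots\cup A_t^j$, with $U^0_t=\varnothing$. Layer $j$ learns from the *residual rewards*
$$g_t^j(a)=\max\{r_t(a)-r_t(U_t^{j-1}),\,0\},$$
which are observed for every action played.

Condition on the past and on the earlier layers' draws in round $t$. Then $g_t^j$ is fixed, while $A_t^j$ and $Q_t$ keep their distributions. We use this whenever we take the expectation of an estimate.

Define the *deficit* after layer $j$, the layer's *gain*, and its *benchmark gain* by
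$$D_j=\mathbb E\sum_t\big(r_t(S^\star)-r_t(U_t^j)\big),\qquad G_j=\mathbb E\sum_tg_t^j(A_t^j),\qquad G_j^\star=\mathbb E\sum_tg_t^j(S^\star).$$
The expected regret is at most the deficit after the last layer.

**Lemma 3.1.** *Deficits never increase. If $G_j\ge(1-\delta)G_j^\star-\rho$ with $\delta\in[0,1]$, then $D_j\le\delta D_{j-1}+\rho$.*

*Proof.* We have $g_t^j(A_t^j)=r_t(U_t^j)-r_t(U_t^{j-1})\ge0$, so $D_j=D_{j-1}-G_j\le D_{j-1}$. Also $g_t^j(S^\star)\ge r_t(S^\star)-r_t(U_t^{j-1})$, so $G_j^\star\ge D_{j-1}$. □

Thus the additive error $\rho$ of each layer is multiplied by the factors $\delta$ of all later layers. An early layer can therefore afford an exponentially large $\rho$.

## 3.2 Three kinds of layer

We drop the layer index here. Let $\pi_i=\binom mi/\binom Ki$ be the probability that a fixed $i$-set lies inside $Q_t$.

The first kind of layer removes the dependence on $T$.

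> **Algorithm 1: Exact layer** ($2N$ actions)
>
> Run exponential weights over $N$-sets with $\eta=\pi_N/2$. In each round:
> 1. Draw $X_t,X_t'\sim p_t$ independently and output $X_t\cup X_t'$.
> 2. Give each $N$-set $S$ the score $y_t(S)=\big(g_t(S)-g_t(X_t)\big)\mathbb 1\{S\subseteq Q_t\}/\pi_N$.

**Proposition 3.2.** *An exact layer has $G\ge G^\star-e^{2N\Lambda}$.*

*Proof.* Put $\Delta_t=|g_t(X_t)-g_t(X_t')|\le1$. Then $\mathbb E\langle p_t,y_t\rangle=0$ and $\eta\,\mathbb E\langle p_t,y_t^2\rangle=\frac12\mathbb E\Delta_t^2\le\frac12\mathbb E\Delta_t$. Proposition 2.2 gives
$$G^\star\le\mathbb E\sum_t\Big(g_t(X_t)+\tfrac12\Delta_t\Big)+\frac2{\pi_N}\ln\binom KN .$$
The expectation on the right equals $G$, because $\max\{u,v\}=\frac12(u+v+|u-v|)$. The last term is at most $2\binom KN\ln\binom KN\le\binom KN^2\le e^{2N\Lambda}$. □

The second kind has a small additive error but shrinks the deficit only slightly.

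> **Algorithm 2: Greedy layer** (one action)
>
> Run exponential weights over single actions with $\eta=m/K$. In each round, output one draw from $p_t$ and use the scores $y_t(a)=g_t(a)\mathbb 1\{a\in Q_t\}K/m$.

**Proposition 3.3.** *If the deficit before $m$ consecutive greedy layers is at most $e^x$, then the deficit after them is at most*
$$e^{x-m/(2N)}+\frac{NK\ln K}{m}.$$

*Proof.* In one layer, $\eta\,\mathbb E\langle p_t,y_t^2\rangle\le\mathbb E\langle p_t,g_t\rangle$. Proposition 2.2 therefore gives $\mathbb E\sum_tg_t(a)\le2G+(K/m)\ln K$ for each action $a$. Summing over $a\in S^\star$ yields
$$G\ge\frac{G^\star}{2N}-\frac{K\ln K}{2m}.$$
Apply Lemma 3.1 with $\delta=1-1/(2N)$ to each of the $m$ layers and sum the geometric series. □

Greedy layers alone would need order $N^2\Lambda$ actions to cancel the error $e^{2N\Lambda}$. The third kind of layer does most of this work more cheaply. It replaces the maximum over $N$ actions by a combination of minima over small subsets, which are far easier to observe.

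> **Algorithm 3: Polynomial layer** ($N$ actions)
>
> **Input:** integers $4\le\ell\le\kappa\le N$.
>
> Take $d$ and $(c_i)$ from Lemma 2.3 and put $M=(2K)^d$. Run exponential weights over $N$-sets with $\eta=e^{-\ell}M^{-2}$. In each round:
> 1. Output one draw from $p_t$.
> 2. Give each $N$-set $S$ the score
> $$y_t(S)=\sum_{\tau\subseteq S\cap Q_t,\ 1\le|\tau|\le d}\frac{c_{|\tau|}}{\pi_{|\tau|}}\min_{a\in\tau}g_t(a).$$

If $\kappa<N$, let $w_t$ be the $(\kappa+1)$-th largest of the $K$ values $g_t(a)$. If $\kappa=N$, let $w_t=0$. Put $W=\mathbb E\sum_tw_t$.

**Proposition 3.4.** *If $W\le1$, a polynomial layer has*
$$G\ge(1-e^{-\ell/2})G^\star-e^{13\Lambda\sqrt{\kappa\ell}}.$$

*Proof.* Fix a round and an $N$-set $S$, and let $k_u=|\{a\in S:g_t(a)>u\}|$.

We first bound the bias. Let $F_t(S)$ be the mean of $y_t(S)$ over $Q_t$. Since $\int_0^1\binom{k_u}{i}du=\sum_{\tau\subseteq S,\,|\tau|=i}\min_{a\in\tau}g_t(a)$,
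$$F_t(S)=\int_0^1P(k_u)\,du,\qquad\text{whereas}\qquad g_t(S)=\int_0^1\mathbb 1\{k_u\ge1\}\,du .$$
The integrands agree when $k_u=0$ and differ by at most $e^{-\ell}$ when $1\le k_u\le\kappa$. The case $k_u>\kappa$ requires $u<w_t$. There they differ by at most $2M$, because $\sum_{i=1}^d2^i\binom Ki\le M$. Hence
$$|F_t(S)-g_t(S)|\le e^{-\ell}g_t(S)+2Mw_t.\tag{3.1}$$

Next we bound the score itself. As $N\le m$, we have $\binom Ni/\pi_i\le\binom Ki$. So
$$|y_t(S)|\le Mg_t(S),\qquad\text{and therefore}\qquad\eta\,y_t(S)^2\le e^{-\ell}g_t(S).\tag{3.2}$$

Proposition 2.2 thus applies. Taking expectations in it and using (3.1) and (3.2),
$$(1-e^{-\ell})G^\star\le(1+2e^{-\ell})G+\rho,\qquad\text{where }\rho=4MW+e^\ell M^2N\ln K .$$
Since $\ell\ge4$, we have $(1-e^{-\ell})/(1+2e^{-\ell})\ge1-3e^{-\ell}\ge1-e^{-\ell/2}$. Since $W\le1$, we have $\rho\le e^\ell M^2(2K)^2$. Finally,
$$\ln\rho\le\ell+10\Lambda\sqrt{\kappa\ell}+2\Lambda\le13\Lambda\sqrt{\kappa\ell}.\qquad\square$$

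The exponent of the contraction is linear in $\ell$, while the exponent of the additive error grows only like $\sqrt\ell$. This gap is what saves budget.

## 3.3 A new algorithm

We group polynomial layers into stages, each of which takes the square root of the current bound on the deficit.

**Definition 3.5** (Stage). *Let $4\le\ell\le\kappa\le N$ and $x\ge14\Lambda\sqrt{\kappa\ell}$. A $(\kappa,\ell,x)$-stage consists of:*

1. *if $\kappa<N$, one layer that outputs a fresh uniformly random $b$-set in each round, where $b=\lceil(2x+1)K/\kappa\rceil$ is required to be at most $K$;*
2. *then $n=\lceil2(x+1)/\ell\rceil$ polynomial layers with parameters $\kappa$ and $\ell$.*

**Lemma 3.6.** *If the deficit before a $(\kappa,\ell,x)$-stage is at most $e^{2x}$, then the deficit after it is at most $e^x$.*

*Proof.* We first reduce to the case where every polynomial layer has $W\le1$. This is automatic if $\kappa=N$, so suppose $\kappa<N$.

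Let $w_t^0$ be the $(\kappa+1)$-th largest residual reward faced by the random layer. Let $W^0=\mathbb E\sum_tw_t^0$, and let $\Gamma$ be that layer's gain. The random set misses the top $\kappa+1$ actions with a fixed probability
$$\xi\le(1-b/K)^{\kappa+1}\le e^{-2x-1}.$$
When it does not miss them, it gains at least $w_t^0$ and leaves at most $\kappa$ positive residual rewards. Residual rewards only decrease down the stack. Therefore $\Gamma\ge(1-\xi)W^0$, and each polynomial layer of the stage has $W\le\xi W^0$.

If $\Gamma\ge e^{2x}$, the deficit is already nonpositive and we are done. Otherwise $W\le\xi e^{2x}/(1-\xi)\le1$.

Now apply Proposition 3.4 and Lemma 3.1 to the $n$ polynomial layers. As $x\ge56$, the final deficit is at most
$$e^{2x-n\ell/2}+\frac{e^{13x/14}}{1-e^{-2}}\le e^{x-1}+\frac{e^{x-4}}{1-e^{-2}}\le e^x.\qquad\square$$

> **Algorithm 4: Stack**
>
> **Input:** $N$, $B$, and a list of stages using at most $m$ actions in total.
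>
> **Output:** action sets of size at most $B$.
>
> Run the following layers in order, sharing the exploration set $Q_t$:
> 1. one exact layer;
> 2. the given stages;
> 3. $m$ greedy layers.

**Stack** plays at most $2N+3m\le B$ actions per round. None of its parameters depends on $T$.

### 3.3.1 Choosing the stages

The first choice keeps $\kappa=N$ and lowers $\ell$ geometrically.

**Theorem 3.7.** *Let $8N\le B\le K$ and $m=\lfloor B/4\rfloor$. With suitable stages, at every horizon, **Stack** has*
$$\mathbb E[\mathscr R_N]\le\frac{NK\ln K}{m}+1+\exp\Big(\frac{1680N^2\Lambda^2}{m}-\frac m{2N}\Big).$$
*If $m\ge60N^{3/2}\Lambda$, the last term can be omitted, so the expected $N$-regret is $O(NK\log K/B)$.*

*Proof.* Put $x_j=14\Lambda\sqrt N\,2^j$ and $j_1=\lfloor\log_4N\rfloor$. Let $j_0$ be the least positive integer with $60\Lambda N^{3/2}2^{-j_0}\le m$. Use one $(N,4^j,x_j)$-stage for each $j=j_1,j_1-1,\dots,j_0$, and no stages if $j_0>j_1$.

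Since $2^j\le\sqrt N$, the number of layers in stage $j$ is
$$\big\lceil2(x_j+1)4^{-j}\big\rceil\le28\Lambda\sqrt N\,2^{-j}+\tfrac32\le30\Lambda\sqrt N\,2^{-j}.$$
The stages therefore use at most $60\Lambda N^{3/2}2^{-j_0}\le m$ actions.

By Proposition 3.2 and Lemma 3.1, the deficit after the exact layer is at most $e^{2N\Lambda}\le e^{x_{j_1+1}}$. As $x_{j+1}=2x_j$, Lemma 3.6 shows that the deficit after the stages is at most $e^{x_{j_0}}$. This bound also holds when there are no stages. Proposition 3.3 now gives
$$\mathbb E[\mathscr R_N]\le e^{x_{j_0}-m/(2N)}+\frac{NK\ln K}{m}.$$

If $m\ge60N^{3/2}\Lambda$, then $j_0=1$ and $x_1=28\Lambda\sqrt N\le m/(2N)$, so the first term is at most 1. Otherwise $2^{j_0}\le120\Lambda N^{3/2}/m$, which gives $x_{j_0}\le1680N^2\Lambda^2/m$. □

The second choice uses the random layers to keep $\kappa$ small. It needs less budget once $N$ exceeds $\sqrt K$ by a large enough logarithmic factor.

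**Theorem 3.8.** *Let $B\le K$ and $m=\lfloor B/4\rfloor\ge224\,\Lambda\sqrt{NK}\log_2(2N)$. With suitable stages, at every horizon, **Stack** has*
$$\mathbb E[\mathscr R_N]\le\frac{NK\ln K}{m}+1.$$

*Proof.* Put $\lambda=\lceil\sqrt{K/N}\,\rceil$ and $x_j=14\Lambda\lambda2^j$. For $j=\lfloor\log_2N\rfloor,\dots,3,2$, use the stage with
$$\ell=2^j,\qquad\kappa=\min\{N,\lambda^2\ell\},\qquad x=x_j .$$
If $N<4$, use no stages. These parameters satisfy $4\le\ell\le\kappa\le N$ and $x\ge14\Lambda\sqrt{\kappa\ell}$.

A random layer occurs only when $\kappa=\lambda^2\ell$, and then
$$b\le28\Lambda K/\lambda+K/\lambda^2+1\le30\Lambda\sqrt{NK}\le K.$$
Each stage has at most $30\Lambda\lambda$ polynomial layers, which use at most $60\Lambda\sqrt{NK}$ actions. So the stages use at most $90\Lambda\sqrt{NK}\log_2N\le m$ actions in total.

The first stage has $2x\ge2N\Lambda$, so Lemma 3.6 applies to each stage in turn. The resulting deficit is at most $e^{x_2}=e^{56\Lambda\lambda}$. If $N<4$, Proposition 3.2 gives this bound directly. Since $56\Lambda\lambda\le112\Lambda\sqrt{K/N}\le m/(2N)$, Proposition 3.3 completes the proof. □

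# Chapter 4. No Extra Budget

We now take $B=N$, so any exploration displaces the portfolio itself. If $N$ is a constant fraction of $K$, however, one exploration round carries information about every $N$-set.

To see why, let $Q$ contain each action independently with probability $1/2$. For any set $Z$, the sign $(-1)^{|Z\cap Q|}$ has mean 1 if $Z$ is empty and mean 0 otherwise. Taking $Z=\{a\in S:r_t(a)>u\}$ gives a bounded unbiased estimate of whether $r_t(S)\le u$. Smaller sampling rates also work, at the cost of some bias.

**Lemma 4.1.** *Let $\beta\in(0,1/2]$, $\sigma=(1-\beta)/\beta$ and $M\ge1$. There is a function $h:\{0,\dots,N\}\to\mathbb R$ with $|h|\le M^{\sigma-1}$ such that*
$$\big|\mathbb E\,h(\mathrm{Bin}(k,\beta))-\mathbb 1\{k=0\}\big|\le1/M\qquad\text{for }0\le k\le N.$$

*Proof.* See Appendix A. □

> **Algorithm 5: Subsample**
>
> **Input:** $\beta\in(0,1/2]$ and $T\ge K$.
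>
> Put $M=(T/K)^{1/(2\sigma+1)}$ and take $h$ from Lemma 4.1. Run exponential weights over $N$-sets with $\eta=M^{-2\sigma}$. In each round:
> 1. With probability $1/M$, form $Q$ by including each action independently with probability $\beta$.
> 2. If $Q$ was formed and $|Q|\le N$, play $Q$ and use the scores
> $$y_t(S)=-M\int_0^1h\big(|\{a\in S\cap Q:r_t(a)>u\}|\big)\,du .$$
> 3. Otherwise play a draw from $p_t$ and set $y_t=0$.

**Theorem 4.2.** *Let $B=N$, let $\beta\in(0,1/2]$ with $\beta<N/K$, and let $K\le T\le\exp\big(2K(N/K-\beta)^2\big)$. Then **Subsample** has*
$$\mathbb E[\mathscr R_N]\le7\,T\,(K/T)^{\beta/(2-\beta)}.$$
*In particular, if $N>K/2$, the choice $\beta=1/2$ gives $7K^{1/3}T^{2/3}$ on this range of horizons.*

*Proof.* Hoeffding's inequality gives $\mathbb P(|Q|>N)\le1/T\le M^{-\sigma}$. With Lemma 4.1, it follows that, given the past,
$$\big|\mathbb E\,y_t(S)-(r_t(S)-1)\big|\le M^{-1}+M^{\sigma-1}M^{-\sigma}=2/M .$$
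Moreover $|y_t(S)|\le M^\sigma\le1/\eta$ and $\mathbb E\,y_t(S)^2\le M^{2\sigma-1}$. As $\ln\binom KN\le K$, Proposition 2.2 bounds the expected regret of always drawing from $p_t$ by
$$\frac{4T}M+KM^{2\sigma}+\frac TM=\frac{6T}M .$$
Exploration rounds cost at most a further $T/M$. Finally, $1/(2\sigma+1)=\beta/(2-\beta)$. □

# Chapter 5. Lower Regret Bounds

Each bound uses a random oblivious environment, so it suffices to consider deterministic algorithms.

## 5.1 Extra budget

We first show that the regret in Theorems 3.7 and 3.8 is essentially the cost of locating $N$ good actions.

**Proposition 5.1.** *If $B\le K/32$, then $V_T\ge\frac14\min\{T,\lfloor NK/(32B)\rfloor\}$.*

*Proof.* Take $N$ disjoint blocks of size $s=\lfloor K/N\rfloor\ge K/(2N)$ and hide one uniformly random action in each. In every round a uniformly random block is *active*. Its hidden action has reward 1, and all other actions have reward 0. The set of hidden actions always earns 1.

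Call each play of an action in the active block a *trial* of that block, and order the trials within a round by label. Condition on the sequence of active blocks and on the hidden actions outside block $j$. The trials of block $j$ then follow a fixed sequence until one succeeds. So a success among its first $s/4$ trials has probability at most $1/4$.

Fix $t\le NK/(32B)$. By the end of round $t$, the block active in that round has had at most $tB/N^2+B/N$ trials in expectation. By Markov's inequality, it has had more than $s/4$ trials with probability at most $8tB/(NK)+8B/K\le1/2$. The algorithm therefore earns 1 in round $t$ with probability at most $3/4$. Later rounds add nonnegative regret. □

Next, the budget has to exceed $N$ by a logarithmic factor.

**Proposition 5.2.** *For all $B$, $V_T\ge2^{-B-1}\min\{T,\lfloor\frac12(K/B)^N\rfloor\}$. In particular, if $c\ge0$ and $V_T\le K^c$ for every $T$, then $B\ge N\log_2(K/B)-c\log_2K-3$.*

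*Proof.* Hide a uniformly random $N$-set $H$. In each round let the rewards be uniform bits conditioned to have odd sum on $H$. Then $H$ always earns 1.

Any set not containing $H$ sees uniform bits, and so earns 0 with probability at least $2^{-B}$. The observations thus carry no information about $H$ until a superset of it is played. This happens within $t$ rounds with probability at most $t(B/K)^N$. Summing over $t\le\frac12(K/B)^N$ proves the first claim.

The second claim is trivial if $(K/B)^N<2$. Otherwise it follows from $\lfloor z/2\rfloor\ge z/4$ for $z\ge2$. □

## 5.2 No extra budget

The rate $T^{2/3}$ in Theorem 4.2 cannot be improved at polynomial horizons.

**Theorem 5.3.** *Fix $\nu,\varepsilon\in(0,1)$ and $C\ge1$, and let $B=N=\lfloor\nu K\rfloor$. There is $c=c(\nu,\varepsilon,C)>0$ such that, for all large $K$ and all $K\le T\le K^C$,*
$$V_T\ge c\,K^{1/3-\varepsilon}\,T^{2/3}.$$
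*In particular, with Theorem 4.2, $V_T=K^{1/3+o(1)}T^{2/3}$ on this range whenever $\nu>1/2$.*

*Proof outline.* Most of the optimal set is a known core. The rest is hidden in many small parity instances. To learn these, the algorithm must play many extra actions in them, and so must give up part of the core. Appendix A has the full proof. □

Finally, the exponent of $T$ must approach 1 as $N/K$ approaches 0, as it does in Theorem 4.2.

**Proposition 5.4.** *If $B=N\le K/4$ and $2\le T\le(K/N)^N$, then*
$$V_T\ge\tfrac1{24}\,T^{\,1-\ln4/\ln(K/N)}.$$

*Proof.* See Appendix A. □

# Chapter 6. Discussion and Future Work

## 6.1 Conclusions

A budget of order $N^{3/2}\log K$ lets an agent match the best $N$-action portfolio at every horizon. For $B\le K/32$, its regret is within a logarithm of the cost of simply finding $N$ good actions. When the portfolio is a constant fraction of all actions, the optimum can be approached in polynomially many rounds with no extra budget.

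## 6.2 Future work

- We have not found the smallest budget that gives polynomial horizon-free regret. For large $N$ and $K\ge N^2$, Theorem 3.7 and Proposition 5.2 leave a gap of order $\sqrt N$.
- For $B=N=\lfloor\nu K\rfloor$ with $\nu<1/2$, our upper and lower exponents of $T$ do not match. We also do not know whether the ratio $1-1/e$ can be beaten by a constant at polynomial horizons when $1\ll N\ll K$.
- Our algorithms keep a weight for every $N$-set. We give no polynomial-time version.

# Appendix A. Full Proofs

### Proof of Lemma 2.3

For odd $n$, there is a polynomial $u_n$ of degree $(n-1)/2$ with
$$u_n(\sin^2\theta)=\frac{\sin n\theta}{n\sin\theta},\qquad u_n(0)=1.$$
For $i\in[\ell]$, let $n_i\ge5$ be the least odd integer that is at least $\pi\sqrt{\kappa/i}$. Define
$$q_i(k)=u_{n_i}\Big(\frac ki\sin^2\frac\pi{n_i}\Big).$$
For $0\le k\le\kappa$ the argument of $u_{n_i}$ lies in $[0,1]$. We have $q_i(0)=1$ and $q_i(i)=0$. For $i\le k\le\kappa$,
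$$|q_i(k)|\le\frac1{n_i\sin(\pi/n_i)}\le\frac1{5\sin(\pi/5)}<\frac1e .$$

The product $q=\prod_{i\le\ell}q_i$ therefore equals 1 at 0, vanishes on $[\ell]$, and satisfies $|q(k)|\le e^{-\ell}$ for $\ell\le k\le\kappa$. Its degree is at most
$$\sum_{i\le\ell}\frac{\pi\sqrt{\kappa/i}+1}2\le(\pi+1)\sqrt{\kappa\ell}<5\sqrt{\kappa\ell}.$$

Newton's formula gives $1-q(k)=\sum_{i=1}^{\deg q}c_i\binom ki$, where $c_i=-\sum_{j=0}^i(-1)^{i-j}\binom ijq(j)$. For $i\le\kappa$ this implies $|c_i|\le2^i$. The terms with $i>\kappa$ vanish at $k=0,\dots,\kappa$, so we discard them to obtain $P$. □

### Proof of Lemma 4.1

For $a\in\mathbb R^{N+1}$, let $A(z)=\sum_ka_kz^k$ and $(\Theta a)_j=\sum_ka_k\,\mathbb P(\mathrm{Bin}(k,\beta)=j)$. The generating function of $\Theta a$ is $A(1-\beta+\beta z)$. So $|A|\le\|a\|_1$ on the closed unit disc, and $|A|\le\|\Theta a\|_1$ on the circle with centre $1-\beta$ and radius $\beta$.

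The map $w\mapsto1-1/w$ sends the half-plane $\operatorname{Re}w\ge1/2$ into that disc, the line $\operatorname{Re}w=1/(2\beta)$ into that circle, and $w=1$ to 0. Hadamard's three-lines theorem, applied to $A(1-1/w)$, gives
$$|a_0|\le\|a\|_1^{1-1/\sigma}\|\Theta a\|_1^{1/\sigma}=\big(M^{-1}\|a\|_1\big)^{1-1/\sigma}\big(M^{\sigma-1}\|\Theta a\|_1\big)^{1/\sigma}.$$
Hence $|a_0|\le M^{-1}\|a\|_1+M^{\sigma-1}\|\Theta a\|_1$.

By the Hahn–Banach theorem, there are vectors $v$ and $h$ with $\|v\|_\infty\le M^{-1}$ and $\|h\|_\infty\le M^{\sigma-1}$ such that $a_0=\langle v,a\rangle+\langle h,\Theta a\rangle$ for all $a$. Taking $a$ to be the $k$-th unit vector proves the claim. □

### Proof of Theorem 5.3

*The environment.* Put
$$s=\lceil K^\varepsilon\rceil,\qquad d=\lceil2C/\varepsilon\rceil,\qquad J=\lfloor(K-N)/s\rfloor,\qquad\theta=\tfrac12(K/T)^{1/3}\le\tfrac12 .$$
For large $K$ we have $Jd\le N$, $2d\le s$ and $T(2d/s)^d\le1$.

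Fix $J$ disjoint blocks of size $s$ and a further disjoint *core* of $N-Jd$ actions. In each block $j$, independently hide a uniformly random $d$-set $H_j$. Rounds are independent, and each is of one of the following types:

- for each core action, with probability $1/K$, that action has reward 1;
- for each block $j$, with probability $1/K$, its rewards are bits $(z_a)$ with density $1-\theta(-1)^{\sum_{a\in H_j}z_a}$ relative to the uniform distribution;
- with the remaining probability, no action is rewarded.

All unspecified rewards are 0. We may reveal the type after each round. The comparator consists of the core and all the sets $H_j$.

*Regret in one round.* Suppose a played set omits $o$ core actions and has $q_j$ actions in block $j$. Let $I_j$ indicate that it contains $H_j$. When block $j$ is selected, the set earns 0 with probability $2^{-q_j}(1-\theta I_j)$. So $K$ times its expected regret is
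$$o+\sum_j\big(2^{-q_j}(1-\theta I_j)-2^{-d}(1-\theta)\big).\tag{A.1}$$

The budget forces $o\ge\max\{0,\sum_j(q_j-d)\}\ge\omega\sum_j(q_j-d)$, where $\omega=\frac34\,2^{-d}$. The convex function $\phi(q)=2^{-q}+\omega q$ has $\phi(d\pm1)-\phi(d)=2^{-d}/4$. Hence $\phi(q)-\phi(d)\ge2^{-d}|q-d|/4$ for all integers $q$. Since $I_j=1$ implies $q_j\ge d$, the quantity (A.1) is at least
$$2^{-d}\sum_j\Big(\tfrac14|q_j-d|+\theta(1-I_j)\Big).\tag{A.2}$$

*One block.* Fix a block and the hidden sets in all other blocks. Write $H$ for its hidden set, and $q_t,I_t$ for its values in round $t$. Stop the game just before the first round $t$ with $\sum_{u\le t}|q_u-d|>\theta T$. Let $\mathbb P_H$ be the law of the stopped history, and let $\mathbb P_0$ be its law when this block's bits are uniform.

A given set of $q$ actions in the block contains a random $H$ with probability at most $(q/s)^d$. This is at most $(2d/s)^d$ if $q\le2d$, and at most $2|q-d|/s$ otherwise. As $\mathbb P_0$ does not depend on $H$, summing over the rounds played gives
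$$\operatorname*{avg}_H\ \mathbb E_0\sum_tI_t\le Y:=1+\frac{2\theta T}s .$$
Only rounds with $I_t=1$ contribute to $\mathrm{KL}(\mathbb P_0\|\mathbb P_H)$. Each contributes $-\frac1{2K}\ln(1-\theta^2)\le\theta^2/K$.

Let $E_H$ be the event that the game is never stopped and $\sum_tI_t\ge T/2$. By the inequalities of Markov, Pinsker and Jensen,
$$\operatorname*{avg}_H\ \mathbb P_H(E_H)\le\frac{2Y}T+\sqrt{\frac{\theta^2Y}{2K}}\le\frac2K+\frac2s+\sqrt{\frac1{8K}+\frac1{8s}},$$
which is at most $1/2$ for large $K$.

Outside $E_H$, this block's terms in (A.2) sum over the full game to at least $2^{-d}\theta T/4$. Adding over the blocks,
$$V_T\ge\frac JK\cdot\frac{2^{-d}\theta T}8\ge c\,K^{1/3-\varepsilon}T^{2/3}.\qquad\square$$

### Proof of Proposition 5.4

Put $d=\lceil\ln T/\ln(K/N)\rceil\in[N]$ and $s=\lfloor N/d\rfloor\ge N/(2d)$. Choose $p$ with $(1-p)^s=1/2$. Under the reference law, all rewards are independent $\mathrm{Bern}(p)$ bits.

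Hide uniformly random disjoint $s$-sets $H_1,\dots,H_d$. Let $\chi_i=1$ if all rewards in $H_i$ are zero, and $\chi_i=-1$ otherwise. These are independent uniform signs under the reference law. In the true environment, rounds are independent with density $1-\frac12\prod_i\chi_i$ relative to that law.

We may assume that each played set $S$ has exactly $N$ actions. Put $\beta_i=|S\cap H_i|/s$ and $Z(S)=\prod_i(2^{\beta_i}-1)\in[0,1]$. Under the reference law, the conditional mean of $\chi_i$ given the rewards on $S$ is
$$2^{\beta_i}\,\mathbb 1\{\text{all rewards in }S\cap H_i\text{ are zero}\}-1 .$$
This has mean 0 and second moment $2^{\beta_i}-1$, and these conditional means are independent across $i$. Two facts follow.

- The divergence of the reference observation law from the true one is at most $Z(S)/4$, since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$.
- In the true environment, $S$ earns 0 with probability $(1-p)^N(1-Z(S)/2)$. An $N$-set containing every $H_i$ has $Z=1$. So the expected regret of $S$ is $\frac12(1-p)^N(1-Z(S))\ge\frac124^{-d}(1-Z(S))$.

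For a fixed $S$ we have $Z(S)\le\prod_i\beta_i$. The average of this product over the hidden sets is
$$\binom Nd\Big/\binom Kd\le(N/K)^d\le\min\{1/T,\,1/4\}.$$
The average divergence between the two laws of the whole history is therefore at most $1/4$. By Pinsker's inequality, in each round the true expectation of $Z(S_t)$, averaged over the hidden sets, is at most $1/4+\sqrt{1/8}<2/3$. Hence
$$V_T\ge\tfrac16\,4^{-d}\,T\ge\tfrac1{24}\,T^{\,1-\ln4/\ln(K/N)}.\qquad\square$$
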